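# IDENTIFYING THE BEST OF SEVERAL INCORRECT GAUSSIAN REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many least squares regressions, nested or not and possibly all incorrect, are ranked by their mean square error in predicting an independent replicate of Gaussian data. We give a necessary and sufficient condition for some rule to identify the best model throughout a total variation neighborhood of the true law. One explicit criterion, a weighted sum of AIC-type differences over all earlier sample sizes, succeeds almost surely whenever the condition holds. The condition allows the log-likelihood-ratios to be bounded in probability, and the criterion selects the better model in both of Findley's counterexamples to parsimony. These results are proved in two settings. The first has fixed regressors with leverages $O(1/N)$ and no asymptotic collinearity, any mean sequence of order $o(t^{1/2})$, and a strongly consistent variance estimate. The second has subset autoregressions fitted to a nondegenerate, asymptotically stationary, short-memory series; here necessity also requires invertible limiting filters. For fixed regressors with known variance and a candidate containing all the others, we also construct a randomized rule which, on logarithmic average over sample sizes, predicts asymptotically at least as well as both AIC and BIC for every mean sequence.

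*Key words and phrases:* Model selection, misspecified regression, parsimony, AIC, BIC, logarithmic averages, equivalent Gaussian measures.

## 1. Introduction

Findley (1991) exhibited two pairs of incorrect regression models whose log-likelihood-ratios are bounded in probability and in which the model with more parameters predicts better. BIC selects the worse model with probability tending to one. AIC is not reliable either: its limiting probability of the right choice can be as low as 0.45 in the first example, and it is 0.17 in the second. This raises the question of whether the better model can be recognized from the data at all. A bounded likelihood ratio suggests that it cannot, since the evidence does not appear to accumulate.

We show that it can, and we determine exactly when. The reason is that likelihood ratios at widely separated sample sizes are nearly independent. A series of length $N$ therefore contains of the order of $\log N$ replicates of the comparison, of which AIC and BIC use only the last.

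Let $x_t^{(1)},\dots,x_t^{(M)}$, $M\ge2$, be distinct, possibly empty subvectors of a $k$-dimensional regressor $x_t$. The regression of $y_t$ on $x_t^{(i)}$, $1\le t\le n$, gives coefficients $\hat\beta_i(n)$ and a residual sum of squares $\mathrm{RSS}_i(n)$. With an asterisk marking an independent replicate of the data, and $\equiv$ marking a definition, Findley's cost and its differences are

$$C_i(n)\equiv EE^*\sum_{t=1}^n\big(y_t^*-\hat\beta_i(n)'x_t^{(i)*}\big)^2,\qquad \Delta_{ij}(n)\equiv C_j(n)-C_i(n).$$

A model of least cost is called *best*. A selection rule is *predictively consistent* if the probability that it selects a best model at sample size $N$ tends to one.

Let $\beta_i(n)$ minimize $\sum_{t\le n}E(y_t-\beta'x_t^{(i)})^2$. The theoretical and observed distances between two fits are given by

$$v_{ij}(n)^2\equiv\sum_{t=1}^nE\big(\beta_i(n)'x_t^{(i)}-\beta_j(n)'x_t^{(j)}\big)^2,\qquad V_{ij}(n)^2\equiv\sum_{t=1}^n\big(\hat\beta_i(n)'x_t^{(i)}-\hat\beta_j(n)'x_t^{(j)}\big)^2 .$$

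The quantity $1+v_{ij}$ measures the random fluctuation of $\mathrm{RSS}_j-\mathrm{RSS}_i$. On this scale, the lead of the best model is

$$\rho(N)\equiv\max_i\min_{j\ne i}\frac{\Delta_{ij}(N)}{1+v_{ij}(N)}\ \ge 0. \tag{1.1}$$

Our criterion is built from the differences

$$U_{ij}(n)\equiv\{\mathrm{RSS}_j(n)+2\hat\kappa_j(n)\}-\{\mathrm{RSS}_i(n)+2\hat\kappa_i(n)\}.$$

For fixed regressors, $2\hat\kappa_i$ is the penalty of Akaike (1973) and Mallows (1973). For autoregressions, it is a penalty of the type of Takeuchi (1976), specified in Section 3. Fix $n_0\ge3$ large enough for the fits to be defined, put $b_n\equiv(\log n)^{1/2}$, and set

$$T_{ij}(N)\equiv\sum_{n=n_0}^N\frac1n\,\frac{U_{ij}(n)}{b_n+V_{ij}(n)}. \tag{1.2}$$

The *accumulated criterion* selects the model $i$ for which $T_{ij}(N)>0$ for all $j\neq i$. There is at most one such model. If there is none, it selects model 1.

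Let $d(P,Q)\equiv\sup_A|P(A)-Q(A)|$ be the total variation distance between two laws of the whole infinite data sequence.

**Theorem 1.** *Let $\mathcal P$ be either the Gaussian fixed-regressor class of Section 2, with (2.1) and (2.2), or the Gaussian time series class (3.1). Let $P\in\mathcal P$. In the first case, suppose that the variance estimate is strongly consistent under $P$. In the second, suppose that the invertibility condition (3.4) holds. Then the following statements are equivalent.*

(a) *For some $\varepsilon>0$, some rule is predictively consistent under every $Q\in\mathcal P$ with $d(P,Q)<\varepsilon$. The rule may be randomized and may be constructed with knowledge of $P$.*

(b) $\liminf_{N\to\infty}\rho(N)>0$ *under $P$.*

(c) *Under every $Q\in\mathcal P$ with $d(P,Q)<1$, one model is uniquely best for all large $N$, and with probability one the accumulated criterion selects it for all large $N$.*

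*Conditions (2.2) and (3.4) are needed only for the implication from* (a) *to* (b).

Thus the lead of the best model need not be large compared with the noise in the likelihood ratio. Any fixed fraction of the noise is enough. Moreover, a statistician who is told the true law up to an arbitrarily small error can guarantee identification in no more cases than (1.2) does.

Earlier theory does not cover this range. Sin and White (1996) gave conditions under which penalized likelihood selects the smaller of two equally fitting incorrect models, which is the behavior Findley's examples call into question. Shao (1997) described the regimes in which AIC or BIC is efficient. Ing (2007), van Erven *et al.* (2012) and Ding *et al.* (2018) adapt between the case of a correct finite model and the case in which the best dimension tends to infinity. Findley's examples belong to neither case.

The closest result is that of Hsu *et al.* (2019). For same-realization prediction of weakly stationary series, their criterion finds the best of finitely many incorrect models and breaks ties in fit by estimation cost. Under stationarity, however, two total squared biases are either equal or differ by order $N$. Intermediate biases, such as that of Findley's first example, do not occur. When such biases are represented by triangular arrays, risks generally cannot be estimated consistently; see Leeb and Pötscher (2006) and Claeskens and Hjort (2008). Theorem 1 shows that a single growing series behaves differently.

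The averaging argument is adapted from the almost sure central limit theorem of Brosamler (1988) and Schatte (1988), in the form given by Lacey and Philipp (1990). A regularized denominator similar to that in (1.2) occurs in the single-sample test of Shi (2015). Predictive least squares (see Wei (1992)) also uses every sample size, but it accumulates next-step errors, and Findley lists it among the strongly parsimonious criteria.

Theorem 1 is proved in Sections 2 and 3. Section 4 considers what can be achieved when (b) fails. Throughout, $K$ and $c$ are positive constants whose values may change, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. We omit $i$, $j$ and $n$ when they are clear.

## 2. Comparisons with fixed regressors

Suppose that $y_t=\mu_t+e_t$, where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variates and $\sigma>0$. The $x_t$ are nonrandom, and $G_n\equiv\sum_{t\le n}x_tx_t'$ is nonsingular for $n\ge n_0$. We assume

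$$\max_{t\le n}x_t'G_n^{-1}x_t\le K/n,\qquad \mu_t=o(t^{1/2}). \tag{2.1}$$

The class $\mathcal P$ consists of the laws obtained as $\mu$ ranges over all such sequences. Polynomial trends, sinusoids and seasonal indicators satisfy the condition on the regressors.

Let $\Pi_i$ and $\Pi$ be the orthogonal projections in $\mathbb R^n$ associated with $x_t^{(i)}$ and $x_t$. For $i\ne j$ put $D\equiv\Pi_i-\Pi_j$, a nonzero matrix of operator norm at most one. We assume that, for some $s>0$ and all large $n$,

$$\text{the nonzero eigenvalues of each } D \text{ have modulus at least } s. \tag{2.2}$$

This says that the nonzero angles between the model spaces do not degenerate. It is automatic for nested models.

We take $\hat\kappa_i(n)\equiv\hat\sigma_n^2\dim x_t^{(i)}$, where $\hat\sigma_n^2\to\sigma^2$ almost surely under $P$. For example, $(2n)^{-1}\sum_{t=2}^n(y_t-y_{t-1})^2$ will do whenever $\sum_{t=2}^n(\mu_t-\mu_{t-1})^2=o(n)$.

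Writing $y,\mu,e$ for the vectors of the first $n$ terms, we have

$$\Delta=\mu'D\mu-\sigma^2\operatorname{tr}D,\qquad v=|D\mu|,\qquad V=|Dy|, \tag{2.3}$$

and, almost surely,

$$U=\Delta+2e'D\mu+(e'De-\sigma^2\operatorname{tr}D)+o(1). \tag{2.4}$$

The two middle terms have total variance $4\sigma^2v^2+2\sigma^4\operatorname{tr}D^2$, which explains the scale in (1.1).

The first lemma will be used in both settings. It concerns random vectors $\zeta_n$ of fixed dimension with the following property. For $m\le n$ there is a vector $\zeta_{m,n}$, independent of $\zeta_m$, such that for every $q\ge1$ the $L^q$ norms satisfy

$$\|\zeta_n\|_q\le K_q,\qquad\|\zeta_n-\zeta_{m,n}\|_q\le K_q(m/n)^{1/2}. \tag{2.5}$$

A *polynomial sequence* is a sequence $p_n(\zeta_n)$, where the $p_n$ are nonrandom polynomials with bounded degrees and coefficients.

**Lemma 1.** *Assume (2.5). Let $\eta_n$ be a polynomial sequence with $E\eta_n=0$. Let $\Delta_n$ and $v_n\ge0$ be nonrandom, with $\Delta_n\ge c(1+v_n)$ for large $n$. Suppose that $U_n$ and $V_n\geq0$ satisfy, almost surely,*

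$$U_n=\Delta_n+(1+v_n)\eta_n+o(1),\qquad |V_n-v_n|\le K|\zeta_n|\ \text{ for large } n. \tag{2.6}$$

*Then $\sum_{n=n_0}^N U_n/\{n(b_n+V_n)\}\to+\infty$ almost surely.*

*Proof.* Put $w_n\equiv(1+v_n)/(b_n+v_n)$. Then $1/b_n\le w_n\le1$, so $A_N\equiv\sum_{n=n_0}^Nw_n/n\to\infty$. The positive ratio $\lambda_n\equiv(b_n+v_n)/(b_n+V_n)$ satisfies $|\lambda_n-1|\le K|\zeta_n|/b_n$ for large $n$. Hence, for large $n$,

$$\frac{U_n}{b_n+V_n}\ge w_n\lambda_n\Big(\frac c2+\eta_n\Big)\ge w_n\xi_n,$$

where

$$\xi_n\equiv\frac c2+\eta_n-\frac K{b_n}\Big\{|\zeta_n|^2+\Big(\frac c2+\eta_n\Big)^2\Big\}.$$

The $\xi_n$ form a polynomial sequence, say $p_n(\zeta_n)$, and $E\xi_n\to c/2$. It therefore suffices to prove that

$$S_N\equiv\sum_{n=n_0}^N\frac{w_n}n(\xi_n-E\xi_n)=o(A_N)\quad\text{almost surely.}$$

For $m\le n$, independence, (2.5) and Hölder's inequality give

$$|\operatorname{cov}(\xi_m,\xi_n)|=\big|\operatorname{cov}\big(\xi_m,\,p_n(\zeta_n)-p_n(\zeta_{m,n})\big)\big|\le K(m/n)^{1/2}.$$

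Since $\sum_{m\le n}m^{-1}(m/n)^{1/2}\le2$, it follows that $ES_N^2\le KA_N$.

Let $N_r$ be the first $N$ with $A_N\ge r^2$, so that $A_{N_r}\le r^2+1$. Then $\|S_{N_r}\|_2\le Kr$. By Minkowski's inequality, also

$$\Big\|\max_{N_r\le N\le N_{r+1}}|S_N-S_{N_r}|\Big\|_2\le K(A_{N_{r+1}}-A_{N_r})\le Kr.$$

Both variables are therefore $o(r^2)$ almost surely, by Chebyshev's inequality and the Borel–Cantelli lemma. ∎

In the present setting take $\zeta_n\equiv G_n^{-1/2}\sum_{t\le n}x_te_t$, which is $\mathcal N(0,\sigma^2I)$. Obtain $\zeta_{m,n}$ by omitting the terms with $t\le m$ from this sum. Then (2.1) gives (2.5). Since $\zeta_n$ is the coordinate vector of $\Pi e$ in an orthonormal basis, (2.3) and (2.4) give (2.6).

We next need two stability properties of the costs. We use the theorem of Feldman (1958) and Hájek (1958) that two Gaussian laws are either equivalent or singular. Thus $d(P,Q)<1$ means equivalence. In the present class, this holds exactly when the means differ by a square-summable sequence $h$, and then $d(P,Q)\le|h|/(2\sigma)$.

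**Lemma 2.** *For every pair of models,*

$$\Delta(n+1)-\Delta(n)=o(1+v(n)). \tag{2.7}$$

*If $Q\in\mathcal P$ is equivalent to $P$, then*

$$\Delta^Q(n)-\Delta^P(n)=o(1+v^P(n)),\qquad v^Q(n)-v^P(n)=o(1). \tag{2.8}$$

*Proof.* Put $m_i\equiv\beta_i(n)'x^{(i)}_{n+1}$ and $g\equiv x_{n+1}'G_n^{-1}x_{n+1}$. Let $g_i\le g$ be the analogue of $g$ for model $i$. Since $g/(1+g)=x_{n+1}'G_{n+1}^{-1}x_{n+1}$, we have $g=O(1/n)$.

By the least squares updating formula, $|(I-\Pi_i)\mu|^2$ increases by $(\mu_{n+1}-m_i)^2/(1+g_i)$ when $n$ is replaced by $n+1$. The Cauchy–Schwarz inequality gives

$$|m_i|\le g^{1/2}|\mu|=o(n^{1/2}),\qquad |m_i-m_j|\le g^{1/2}v.$$

Consequently

$$\Delta(n+1)-\Delta(n)=(m_i-m_j)(2\mu_{n+1}-m_i-m_j)+o(1)=o(1+v).$$

Adding $h$ to the mean changes $\Delta$ by $2h'D\mu+h'Dh$, whose modulus is at most $2v|\Pi h|+|\Pi h|^2$. It changes $v$ by at most $|\Pi h|$. By (2.1), $|\Pi h|\to0$ when $h$ has finitely many nonzero terms. By approximation, the same holds for every $h\in\ell^2$. ∎

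The last lemma shows that a lead which is small relative to $1+v$ can be reversed by a small perturbation.

**Lemma 3.** *Suppose that $\Delta(N)=o(1+v(N))$ along an infinite set $J$ of sample sizes. For every $\varepsilon>0$, there are arbitrarily large $N\in J$ for which some perturbation of norm at most $\varepsilon$ makes $\Delta(N)$ negative.*

*Proof.* Suppose first that $v\ge c$ along a subsequence of $J$. Add $-\tau D\mu/v$ to the first $N$ means, where $\tau\equiv\min(\varepsilon,c)$. The new difference is at most $\Delta-2\tau v+\tau^2\le\Delta-\tau v$, which is eventually negative.

Otherwise $v\to0$ and $\Delta\to0$ along $J$. By (2.2), $|\mu'D\mu|\le v^2/s\to0$. The integer $\operatorname{tr}D$ is then eventually zero, by (2.3). Since $D\ne0$, it has a unit eigenvector $u$ with eigenvalue at most $-s$. Adding $\varepsilon u$ gives a difference of at most $\Delta+2\varepsilon v-s\varepsilon^2$, which is eventually negative. ∎

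*Proof of Theorem 1 for fixed regressors.* Clearly (c) implies (a).

Assume (b). By (2.8), it also holds under every equivalent $Q$, and almost sure convergence of the penalties is preserved. It is therefore enough to treat $Q=P$.

For large $n$, the best model $i$ satisfies $\Delta_{ij}(n)\ge c(1+v_{ij}(n))$ for all $j\ne i$. By (2.7), the same model is uniquely best at $n+1$. Hence $i$ does not depend on $n$ once $n$ is large. Lemma 1 gives $T_{ij}(N)\to+\infty$ almost surely for every $j\ne i$, which proves (c).

Finally, suppose that (a) holds and (b) fails. For large $N$, the rule in (a) selects some best model with $P$-probability at least $1/(2M)$. We can therefore find fixed $i\ne j$ and an infinite set $J$ along which

$$P\{\text{the rule selects } i \text{ at } N\}\ge\frac1{2M},\qquad \Delta_{ij}(N)=o(1+v_{ij}(N)).$$

Let $P_h$ be the law perturbed by $h\in\ell^2$, and define

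$$\mathcal O_m\equiv\{h:\ \Delta_{ij}^{P_h}(N)<0\text{ for some }N\in J,\ N\ge m\}.$$

Each $\mathcal O_m$ is open, because the costs at a fixed $N$ are continuous in $h$. By (2.8), every $P_h$ satisfies the hypothesis of Lemma 3, so each $\mathcal O_m$ is dense.

Baire's theorem supplies an $h\in\bigcap_m\mathcal O_m$ with $d(P,P_h)<\min\{\varepsilon,1/(4M)\}$. Under $P_h$ there are infinitely many $N$ at which model $i$ is not best but is selected with probability at least $1/(4M)$. This contradicts (a). ∎

For two nested models differing by $r$ regressors, $\Delta=v^2-r\sigma^2$ when $i$ is the larger model. Condition (b) then reduces to

$$\liminf_{N\to\infty}|\Delta(N)|>0.$$

Classical consistency is also included. Suppose that $i$ is the unique correct model of least dimension. Then $\Delta_{ij}=v_{ij}^2+\sigma^2(\dim x_t^{(j)}-\dim x_t^{(i)})$. We have $v_{ij}=0$ for correct $j$, and $v_{ij}\to\infty$ for incorrect $j$, because (2.1) forces $G_n^{-1}\to0$. Thus (b) holds and $i$ is eventually selected.

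Findley's first example compares the empty regressor with $x_t=1$, when $\sigma=1$ and

$$\mu_t=\tfrac12at^{-1/2}. \tag{2.9}$$

Here $\Delta\to a^2-1$. The accumulated criterion is therefore eventually right, with probability one, for every $a$ with $a^2\ne1$. No rule based on the fits at a bounded number of sample sizes can do this.

**Proposition 1.** *In this example, suppose that at each $N$ a rule uses the data only through $\sum_{t\le n}y_t$ and $\sum_{t\le n}y_t^2$ for at most $L$ nonrandom values of $n$, which may vary with $N$. If the rule is predictively consistent for $a=0$, then for every $a^2>1$ it selects the worse model with probability tending to one.*

*Proof.* The chosen values of $n$ divide the data used into at most $L$ blocks. Consider a block of length $m$. Let $\theta$ be the component of its mean vector along the constant unit vector, and let $\lambda$ be the squared length of the remainder. By (2.9), $\theta^2\le a^2$ and $\lambda\le a^2(1+\log m)/4$.

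The statistics are invariant under orthogonal transformations of the block which fix the constant vector. Their law is therefore unchanged if the remainder is given a uniformly random direction. The likelihood ratio of this mixture with respect to the law for $a=0$ has second moment

$$e^{\theta^2}Ee^{\lambda u_1}\le\exp\Big\{\theta^2+\frac{\lambda^2}{2(m-1)}\Big\},$$

where $u$ is uniform on the unit sphere of $\mathbb R^{m-1}$. For $m=1$ the terms containing $\lambda$ are absent. The bound is uniform in $m$, so the product over the blocks is bounded in $N$.

By the Cauchy–Schwarz inequality, any decision whose probability tends to zero for $a=0$ also has probability tending to zero under (2.9). This applies to the selection of $x_t=1$. ∎

The proposition covers every penalty computed from the final fits. It also covers comparisons between two sample sizes of the kind used by Ing (2007).

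## 3. Incorrect autoregressions

Now let $y_t$, $t\ge1-k$, be a mean zero Gaussian series whose covariance matrix $\Gamma$ satisfies

$$\Gamma\ge cI\ \text{ for some } c>0,\qquad\sum_{l\ge0}\sup_t|\Gamma_{t,t+l}|<\infty,\qquad\gamma_l\equiv\lim_{t\to\infty}\Gamma_{t,t+l}\ \text{ exists for all } l. \tag{3.1}$$

The class $\mathcal P$ consists of all such laws. No rate of convergence to stationarity is assumed. The $\gamma_l$ have a continuous, positive spectral density $f$. Model $i$ uses the regressors $y_{t-l}$, $l\in S_i\subset\{1,\dots,k\}$.

Put $z_t\equiv(y_t,\dots,y_{t-k})'$ and

$$\hat R_n\equiv n^{-1}\sum_{t=1}^nz_tz_t',\qquad R_n\equiv E\hat R_n,\qquad\zeta_n\equiv n^{1/2}(\hat R_n-R_n).$$

Then $R_n\to R\equiv(\gamma_{r-s})_{0\le r,s\le k}$.

For a positive definite $A$, let $\phi_i(A)$ be the minimum of $\alpha'A\alpha$ over vectors supported on $\{0\}\cup S_i$ with $\alpha_0=1$. Let $\alpha_i(A)$ be the minimizer. For symmetric $H$ define

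$$q_i(A;H)\equiv(H\alpha_i(A))_{S_i}'\,A_{S_i}^{-1}\,(H\alpha_i(A))_{S_i},$$

where a subscript $S_i$ denotes restriction to those indices. Completing the square gives

$$\{\alpha_i(A+H)-\alpha_i(A)\}_{S_i}=-(A+H)_{S_i}^{-1}(H\alpha_i(A))_{S_i}, \tag{3.2}$$

and, uniformly for $A$ near $R$ and small $H$,

$$\phi_i(A+H)=\phi_i(A)+\alpha_i(A)'H\alpha_i(A)-q_i(A;H)+O(|H|^3). \tag{3.3}$$

We identify a vector $\alpha$ with the polynomial $\sum_l\alpha_lz^l$. The invertibility condition in Theorem 1 is that

$$\text{no }\alpha_i(R)\text{ has a zero in }|z|\le1. \tag{3.4}$$

It is automatic for a model with a single lag or with lags $1,\dots,p$.

By the Gaussian fourth moment formula and dominated convergence, the covariances of the entries of $\zeta_n$ converge. Their limits are the covariances of a mean zero, symmetric Toeplitz Gaussian matrix $Z$, whose $k+1$ distinct entries have covariance matrix

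$$\omega_{rs}\equiv\sum_l\gamma_l(\gamma_{l+r-s}+\gamma_{l+r+s})=4\pi\int_{-\pi}^{\pi}\cos r\lambda\,\cos s\lambda\,f(\lambda)^2\,d\lambda .$$

This matrix is nonsingular because $f>0$. Define $\kappa_i\equiv Eq_i(R;Z)$, which is a continuous function of $\gamma\in\ell^1$.

We obtain $\hat\kappa_i(n)$ by substituting for $\gamma_l$ the estimates

$$\hat\gamma_l\equiv n^{-1}\sum_{t=1}^{n-|l|}y_ty_{t+|l|}\quad(|l|\le\log n),\qquad\hat\gamma_l\equiv0\quad(|l|>\log n).$$

If the resulting expression is undefined, we set it to zero.

**Lemma 4.** *The $\zeta_n$ satisfy (2.5), $\hat\kappa_i(n)\to\kappa_i$ almost surely, and*

$$C_i(n)=n\phi_i(R_n)+\kappa_i+o(1). \tag{3.5}$$

*Suppose that at stage $n$ we add to $\Gamma$ a symmetric matrix of bandwidth $k$ whose entries are uniformly $O(n^{-1/2})$. Then (3.5) remains true, with the same $\kappa_i$ and with $R_n$ computed from the new covariance matrix.*

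*Proof.* Let $\epsilon$ be the vector of standardized innovations of $y_{1-k},\dots,y_n$. Each entry of $\zeta_n$ has the form $n^{-1/2}(\epsilon'B\epsilon-\operatorname{tr}B)$, where $B$ is symmetric of order $n+k$. By (3.1), $B$ has bounded operator norm.

Define $\zeta_{m,n}$ by setting to zero the rows and columns of $B$ with time index at most $m$. This changes $B$ by a matrix of bounded operator norm and rank at most $2(m+k)$. The $L^q$ norm of a centered Gaussian quadratic form is at most $K_q$ times the Hilbert–Schmidt norm of its matrix, so (2.5) follows.

The same bound shows that $\sum_l|\hat\gamma_l-E\hat\gamma_l|$ has $L^4$ norm $O(n^{-1/2}\log n)$. It therefore tends to zero almost surely. Also $\sum_l|E\hat\gamma_l-\gamma_l|\to0$ by dominated convergence. Hence $\hat\kappa_i\to\kappa_i$.

For (3.5) we need inverse moments, as in Findley and Wei (2002). Let $X$ be the matrix with the non-overlapping rows $x_k',x_{2k}',\dots,x_{mk}'$, where $m\equiv\lfloor n/k\rfloor$. By (3.1), the series can be represented as Gaussian white noise of variance $c$ plus an independent Gaussian series.

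Condition on the latter series and on all but one column of $X$. The squared distance of the remaining column from the span of the others is then $c$ times a noncentral chi-square variate with $m-k+1$ degrees of freedom. It is thus stochastically at least $c\chi^2_{m-k+1}$. The reciprocals of these squared distances are the diagonal entries of $(X'X)^{-1}$. Since $\sum_{t\le n}x_tx_t'\ge X'X$, every moment of $|(\hat R_n)_{S_i}^{-1}|$ is bounded for sufficiently large $n$.

Now $C_i(n)=nE\{\alpha_i(\hat R_n)'R_n\alpha_i(\hat R_n)\}$. With $g\equiv(\zeta_n\alpha_i(R_n))_{S_i}$, formula (3.2) yields

$$C_i(n)=n\phi_i(R_n)+E\big\{g'(\hat R_n)_{S_i}^{-1}(R_n)_{S_i}(\hat R_n)_{S_i}^{-1}g\big\}.$$

By Hölder's inequality, the last term is $Eq_i(R_n;\zeta_n)+O(n^{-1/2})$, which tends to $\kappa_i$.

The stated perturbations preserve the two bounds in (3.1), uniformly for large $n$. They change neither the limit of $R_n$ nor the limiting covariances of $\zeta_n$. The same proof therefore applies to them. ∎

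*Proof of Theorem 1 for autoregressions.* We verify (2.6) and the conclusions of Lemmas 2 and 3. The argument of Section 2 then applies. Unless another argument is shown, $\alpha_i$ and $\alpha_j$ are evaluated at $R_n$.

*The expansion (2.6).* We have $v=n^{1/2}|R_n^{1/2}(\alpha_i-\alpha_j)|$, which is of the exact order of $n^{1/2}|\alpha_i-\alpha_j|$. The quantity $V$ is the same function of $\hat R_n$. By (2.5) and the Borel–Cantelli lemma, $|\zeta_n|=o(n^{1/6})$ almost surely. Smoothness of $A\mapsto A^{1/2}\{\alpha_i(A)-\alpha_j(A)\}$ then gives $|V-v|\le K|\zeta_n|$ for large $n$.

Put $F_n\equiv q_j(R_n;\zeta_n)-q_i(R_n;\zeta_n)$, so that $EF_n\to\kappa_j-\kappa_i$. From (3.3) and Lemma 4, almost surely,

$$U=\Delta+n^{1/2}(\alpha_j-\alpha_i)'\zeta_n(\alpha_i+\alpha_j)-(F_n-EF_n)+o(1).$$

This has the form (2.6).

*Stability.* By (3.3), replacing $R_n$ by $R_n+o(n^{-1/2})$ changes $n(\phi_j-\phi_i)(R_n)$ by $o(1+v)$. It changes $v$ by $o(1)$. By homogeneity,

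$$(n+1)\phi_i(R_{n+1})=n\phi_i\big(R_n+n^{-1}Ez_{n+1}z_{n+1}'\big).$$

Together with (3.5), this gives (2.7).

By the Feldman–Hájek theorem, two laws in $\mathcal P$ are equivalent exactly when their covariance matrices differ by a Hilbert–Schmidt matrix. They then have the same $\gamma$. Each diagonal of the difference is square-summable, so their matrices $R_n$ differ by $o(n^{-1/2})$. This gives (2.8).

*The perturbations.* In the Baire argument, replace $\ell^2$ by a small open ball about zero in the space of symmetric Hilbert–Schmidt matrices $h$ of bandwidth $k$. Let $P_h$ have covariance matrix $\Gamma+h$. Then $P_h$ belongs to $\mathcal P$, is equivalent to $P$, and satisfies (3.4).

The Kullback–Leibler divergence between these laws is $O(|h|^2)$, so $d(P,P_h)\to0$ as $h\to0$. For each large $N$, the costs are continuous in $h$. Indeed, the finite-sample law is continuous in total variation, and the fourth moments of $\alpha_i(\hat R_N)$ are bounded over the ball by the proof of Lemma 4.

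*Reversal.* Let $W=(w_{|r-s|})$ be a fixed symmetric Toeplitz matrix of order $k+1$. Add $N^{-1/2}w_{|s-t|}$ to $\Gamma_{st}$ whenever $s,t\le N$ and $|s-t|\le k$. This perturbation has norm at most $K|W|$, and it adds $N^{-1/2}W$ to $R_N$. By (3.3) and Lemma 4, the new cost difference at $N$ is

$$\Delta+N^{1/2}(\alpha_j-\alpha_i)'W(\alpha_i+\alpha_j)-\{q_j(R;W)-q_i(R;W)\}+o(1). \tag{3.6}$$

For real vectors $u$ and $\alpha$, comparison of Fourier coefficients shows that $u'W\alpha=0$ for every $W$ if and only if $\operatorname{Re}\{u(z)\overline{\alpha(z)}\}=0$ on $|z|=1$. This has two consequences, familiar from spectral factorization (see Wilson (1969)).

(i) If $\alpha$ has no zero in $|z|\le1$ and $u\ne0$, then $u'W\alpha\neq0$ for some $W$. Otherwise $u/\alpha$ would be analytic with zero real part on the circle. It would then be an imaginary constant, and since it is real at $z=0$, it would vanish. In particular, $W\mapsto W\alpha$ maps onto $\mathbb R^{k+1}$.

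(ii) If $\alpha\ne\tilde\alpha$ have constant term one and no zeros in $|z|\le1$, then $(\tilde\alpha-\alpha)'W(\alpha+\tilde\alpha)\neq0$ for some $W$. Otherwise $\tilde\alpha/\alpha$ would be analytic, zero-free and of modulus one on the circle. It would then be identically one.

Now let $\Delta=o(1+v)$ along $J$. Suppose first that $v\ge c$ along a subsequence. Pass to a further subsequence along which $(\alpha_j-\alpha_i)/|\alpha_j-\alpha_i|$ converges. Use (i) if $\alpha_i(R)=\alpha_j(R)$, and (ii) otherwise. In either case there is a $W$ for which the linear term in (3.6) is eventually at most $-c'v$, with $c'>0$. For the perturbation $\tau W$, (3.6) is then at most

$$o(v)-c'\tau v+K\tau^2.$$

This is eventually negative for every sufficiently small $\tau>0$.

Suppose instead that $v\to0$ along $J$, so that $\Delta\to0$. Then $\alpha_i(R)=\alpha_j(R)\equiv\alpha$, and the linear term in (3.6) tends to zero.

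Give $\mathbb R^{k+1}$ the inner product defined by $R_N$. Let $D$ be the difference of the orthogonal projections onto the coordinate subspaces of $S_i$ and $S_j$, and let $u_0\equiv(1,0,\dots,0)'$. Then

$$(\phi_j-\phi_i)(R_N)=\langle u_0,Du_0\rangle,\qquad v^2=N\langle Du_0,Du_0\rangle.$$

The operator $D$ converges. Both it and its limit have rank equal to the number of lags belonging to exactly one of the two models. Its nonzero eigenvalues therefore stay away from zero, and

$$N|(\phi_j-\phi_i)(R_N)|\le Kv^2\to0.$$

By (3.5), $\kappa_i=\kappa_j$.

The quadratic form $W\mapsto q_j(R;W)-q_i(R;W)$ thus has mean zero at the nondegenerate random matrix $Z$. It is not identically zero, because by (i) we can make $W\alpha$ the coordinate vector of a lag belonging to exactly one model. Hence it takes a positive value at some $W$, which can be scaled to be as small as desired. For this $W$, (3.6) has a negative limit. This establishes the conclusion of Lemma 3 and completes the proof. ∎

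In Findley's second example, $k=3$, $R=I$ and $\alpha_i(R)=(1,0,0,0)'$. Thus $v=0$ and $\kappa_i=\sum_{l\in S_i}\omega_{ll}$. His numerical values give $\kappa_1=26.3$ for the one-dimensional regressor and $\kappa_2=2.9+2.4$ for the two-dimensional one. Condition (b) holds, so the accumulated criterion eventually selects the larger and better model, with probability one.

## 4. Other situations

For two autoregressions fitted to a stationary series in $\mathcal P$, (3.5) decides all the cases distinguished in Section 4 of Findley (1991).

* If the error variances differ, then (b) holds.
* If the error processes coincide, then (b) holds exactly when $\kappa_1\ne\kappa_2$.
* If the variances agree but the error processes differ, then $\Delta$ is bounded while $v$ is of order $N^{1/2}$. Condition (b) fails, even if $\kappa_1\ne\kappa_2$.

Under (3.4), the last failure is a serious one. When $v\to\infty$, the reversal arguments make the cost difference tend to $-\infty$. We may therefore require $\Delta<-m$ in the definition of $\mathcal O_m$. Consider any rule which is predictively consistent at such a stationary law. Under some law arbitrarily close to it, and along a subsequence, the rule selects with probability bounded away from zero a model whose excess cost tends to infinity.

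Condition (b) also fails when the best model keeps changing. Exact identification near the changes may matter little, and it is more natural to examine the cost of the selected predictor. We return to fixed regressors, with known variance $\sigma^2=1$. For a rule $\delta$ this cost is

$$C(\delta;n)\equiv n+E|\mu-\Pi_\delta y|^2 .$$

Here AIC and BIC minimize $\mathrm{RSS}_i(n)+W_n\dim x_t^{(i)}$, with $W_n=2$ and $W_n=\log n$ respectively. Yang (2005) showed that consistency is incompatible with the minimax rate attained by AIC. Once all the models may be incorrect, there is a conflict even at fixed mean sequences.

**Proposition 2.** *For the comparison of the empty regressor with $x_t=1$, no rule $\delta$ satisfies*

$$\limsup_{N\to\infty}\big[C(\delta;N)-\min\{C(\mathrm{AIC};N),C(\mathrm{BIC};N)\}\big]\le0$$

*for every mean sequence with $\mu_t=o(t^{1/2})$.*

*Proof.* Draw the $\mu_t$ independently from $\mathcal N(0,1)$, so that the growth condition holds almost surely. Put $\theta\equiv N^{-1/2}\sum_{t\le N}\mu_t$ and $Y\equiv N^{-1/2}\sum_{t\le N}y_t$.

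Apart from a common term, the losses of the two models are $\theta^2$ and $(Y-\theta)^2$. Given all the data, $\theta$ is $\mathcal N(Y/2,1/2)$, so these losses have the same conditional mean. Every rule therefore has average risk one. Also, its risk at $\mu$ is at most $1+\theta^2$.

The risk $r(\theta)$ of AIC is continuous, does not depend on $N$, and has $r(0)>0$. The risk of BIC tends to $\theta^2$ for each fixed $\theta$. Since $\theta$ is $\mathcal N(0,1)$ for every $N$, the average of the bracket in the proposition tends to

$$1-E\min\{r(\theta),\theta^2\}>0.$$

The positive part of the bracket is bounded by $1+\theta^2$ and so is uniformly integrable. It cannot tend to zero for almost every $\mu$. ∎

Logarithmic averaging removes this obstruction. Call a rule *terminal* if at sample size $n$ it is a function of $Y_n\equiv G_n^{-1/2}\sum_{t\le n}x_ty_t$ alone. The function may depend on $n$ in any way. AIC, BIC and the criteria given by all other nonrandom weights $W_n$ are terminal.

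**Theorem 2.** *Suppose that the errors are independent $\mathcal N(0,1)$ variates, that the regressors satisfy the first condition of (2.1), and that the full regressor $x_t$ is a candidate. For any countable list $\delta_1,\delta_2,\dots$ of terminal rules, there is a randomized rule $\delta$ such that, for every $l$,*

$$\limsup_{N\to\infty}\ \sup_\mu\ \frac1{\log N}\sum_{n=n_0}^N\frac{C(\delta;n)-C(\delta_l;n)}{n}\le0 .$$

*The supremum is over all real sequences $\mu$.*

Cumulative guarantees are familiar for next-step prediction, where the losses are observed; see van Erven *et al.* (2012). Findley's loss is never observed. We estimate it by the identity of Stein (1981), after smoothing in the manner of Breiman (1992), and then apply the gradient method of Zinkevich (2003) with a delay.

*Proof.* Fix $L$ and $\varepsilon>0$. We first construct a rule $\delta$ such that

$$\sum_{n\in I}\frac{C(\delta;n)-C(\delta_l;n)}n\le K+5\varepsilon\sum_{n\in I}\frac1n\qquad(l\le L) \tag{4.1}$$

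for every finite interval $I$ of sample sizes, with $K$ independent of $I$ and $\mu$.

*Truncation.* Write $Y_n=\theta_n+\zeta_n$, where $\zeta_n$ is $\mathcal N(0,I)$. In the same coordinates, the fit chosen by $\delta_l$ is $Y_n+g(Y_n)$ for some function $g=g_{l,n}$. Apart from a term common to all rules, its cost is the mean of

$$\Lambda_l(n)\equiv|\zeta_n+g(Y_n)|^2.$$

Modify the rule so that it selects the full model whenever $|g|>B$. This can increase the loss only when $|\zeta_n|>B/2$, and then by at most $|\zeta_n|^2$. Choose $B$ so that the resulting increase in cost is at most $\varepsilon$. From now on $g$ and $\Lambda_l$ refer to the modified rule, so that $|g|\le B$.

*Estimating the loss.* For an auxiliary $\mathcal N(0,I)$ vector $\xi$, define the statistic

$$r_l(n)\equiv k+|g(Y_n)|^2+2\tau^{-1}E_\xi\{\xi'g(Y_n+\tau\xi)\}.$$

Let $\varphi_s$ be the $\mathcal N(0,s^2I)$ density, with $s^2\equiv1+\tau^2$. Conditioning on $\zeta_n+\tau\xi$ shows that the last term has mean

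$$-2\int g(\theta_n+u)'\nabla\varphi_s(u)\,du.$$

For $s=1$ this expression equals $2E\zeta_n'g(Y_n)$. Hence

$$|Er_l(n)-E\Lambda_l(n)|\le2B\int|\nabla\varphi_s-\nabla\varphi_1|\le\varepsilon$$

when $\tau$ is small enough. Fix such a $\tau$. The vector $r(n)\equiv(r_1(n),\dots,r_L(n))'$ then satisfies $|r(n)|\le B'$ for a constant $B'$.

*The weights.* Let $\pi(n)$ be the uniform probability vector for $n\le n_0$. For $n\ge n_0$, let $\pi(n+1)$ be the probability vector nearest to $\pi(n)-\nu r(n)/n$, where $\nu>0$. If $u_l$ is the $l$-th coordinate vector, then

$$|\pi(n+1)-u_l|^2\le|\pi(n)-u_l|^2-\frac{2\nu}n\{\pi(n)'r(n)-r_l(n)\}+\frac{\nu^2B'^2}{n^2}.$$

Summation gives

$$\sum_{n\in I}\frac{\pi(n)'r(n)-r_l(n)}n\le\frac1\nu+\nu B'^2. \tag{4.2}$$

At sample size $n$, let $\delta$ follow the $l$-th modified rule with probability $\pi_l(m)$, where $m\equiv\lceil pn\rceil$ and $0<p<1$.

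The vector $\pi(m)$ is a function of $e_1,\dots,e_{m-1}$. By (2.1), the largest canonical correlation between these errors and $\zeta_n$ is at most $(Kp)^{1/2}$. For jointly Gaussian vectors, this also bounds the correlation between any square-integrable functions of the two vectors (Kolmogorov and Rozanov (1960)).

The variables $\Lambda_l(n)-r_l(n)$ are functions of $\zeta_n$ with uniformly bounded variances. We can thus choose $p$ so that

$$\sum_{l\le L}\big|\operatorname{cov}\{\pi_l(m),\Lambda_l(n)-r_l(n)\}\big|\le\varepsilon .$$

Also $|\pi(n)-\pi(m)|\le\nu B'\{1+\log(1/p)\}$, and we choose $\nu$ to make this at most $\varepsilon/B'$. These bounds give

$$E\sum_{l\le L}\pi_l(m)\Lambda_l(n)\le E\pi(n)'r(n)+3\varepsilon .$$

Now take expectations in (4.2). Allowing $\varepsilon$ for the bias of $r_l$ and $\varepsilon$ for the truncation, we obtain (4.1).

*Passing to the whole list.* For each $L$, construct this rule with $\varepsilon=1/L$, and let $K_L$ be its constant in (4.1). Choose increasing $N_L$ with $\log N_L\ge L(K_1+\dots+K_L)$. Use the $L$-th rule for $N_L\le n<N_{L+1}$, and use the full model before $N_1$.

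For fixed $l$, the terms with $n<N_l$ are bounded above uniformly in $\mu$, because of the truncation. By (4.1), the sum of the remaining terms is bounded above by a quantity which is $o(\log N)$ and does not depend on $\mu$. ∎

## 5. Concluding remarks

Findley's examples show that a consistent preference for fewer parameters can lead to the worse predictor. Theorem 1 shows that this failure is not a necessary price of consistency. In the fixed-regressor setting, one criterion finds the smallest correct model when there is one, and finds the better predictor in Findley's example. In both settings, the best model can be identified throughout a neighborhood exactly when its lead does not vanish relative to $1+v$. This condition makes no reference to a correct model.

The conclusions are asymptotic, and information accumulates slowly when the likelihood ratio is bounded. The slowness belongs to the problem. Under (2.9), with $\sigma=1$ known, $\operatorname{cov}\{U(m),U(n)\}$ is asymptotic to $4a^2(m/n)^{1/2}+2m/n$ for large $m\le n$. The plain logarithmic average $(\log N)^{-1}\sum_{n\le N} U(n)/n$ therefore estimates $a^2-1$ with variance asymptotic to $(16a^2+4)/\log N$. The Cramér–Rao bound for a statistician who knows the form (2.9) is already asymptotic to $16a^2/\log N$.

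We have not tried to tune (1.2) for finite samples. The proofs use only that $b_n\ge1$, $b_n\to\infty$ and $\sum_n1/(nb_n)=\infty$. Finally, all the results concern prediction of an independent replicate. Forecasting the continuation of the observed series is a different problem and can rank incorrect models differently.
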